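# How many optima can GCV and REML have? Sharp thresholds for the spread of the design eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

In penalized linear models, generalized cross-validation (GCV) and restricted maximum likelihood (REML) are known to have a unique optimum when the $q$ positive eigenvalues of the design are equal. We determine how far this extends when the largest eigenvalue is at most $\kappa$ times the smallest, for responses that cannot be fitted exactly. For each criterion we give a necessary and sufficient condition on the design for the optimum to be unique for all such responses. Let $N>q$ be the sample size less the number of unpenalized coefficients. When $q/N\le 1/9$, we bound the number of local optima in terms of zeros of Jacobi polynomials. For fixed $q/N$ and large $N$ the bound is attained for REML, and attained to within one for GCV. For all $q<N$ and $\kappa>1$ we find the worst-case number of optima up to absolute constants. When $\kappa\ge2$ it is of order $\min[q,\sqrt\kappa\log\{eN/(N-q)\}]$.

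*Keywords:* Condition number; Gaussian quadrature; Generalized cross-validation; Linear mixed model; Multimodality; Total positivity

## 1 Introduction

The smoothing parameter $\lambda$ of a penalized regression is usually chosen by optimizing the GCV or the REML criterion, and either may have several local optima. Reiss and Ogden (2009), henceforth RO, studied the two criteria in a common framework. Their Theorem 3 shows that each has a single optimum when the positive eigenvalues $\gamma_1,\dots,\gamma_q$ of the design coincide. This led them to suggest that designs with tightly grouped eigenvalues may be preferable. Exact equality is rare, so one would like to know how much spread can be tolerated, and how quickly optima multiply beyond that point.

The existing bounds on the number of optima are algebraic. RO reduced the stationarity equations to polynomials of degree $2q-1$ for REML and $3q-2$ for GCV. Gross *et al.* (2012), Grządziel (2016) and Coons *et al.* (2020) counted or bounded the complex solutions of related likelihood equations, and Henn and Hodges (2014) studied examples with multiple maxima. Such bounds do not improve as distinct eigenvalues move closer together.

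The work nearest to our question is that of Stephenson *et al.* (2021). They proved that leave-one-out cross-validation for ridge regression is quasiconvex in large samples if the spectrum lies in an unspecified neighbourhood of a flat one, under conditions on the responses and singular vectors. In a different setting, Polyanskiy and Wu (2020) bounded the number of modes of a Gaussian mixture by the width of its mixing distribution.

We obtain explicit finite-sample thresholds, and construct examples showing that they cannot be improved. The main idea is that each criterion would be constant in $\lambda$ if the squared coordinates of the response were spread over $[0,\gamma_1]$ according to a certain distribution. Actual responses can place mass only at the eigenvalues and at zero. Producing many optima therefore becomes a quadrature problem.

Section 2 sets out the model, and Section 3 develops the connection with quadrature. Section 4 characterizes the designs for which the optimum is always unique. Sections 5 and 6 count optima for bases of moderate and of arbitrary size, and Section 7 discusses the scope of the results. Proofs are in the appendices.

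## 2 The model and assumptions

As in RO, the model $\boldsymbol y=\boldsymbol{X\beta}+\boldsymbol{Zu}+\boldsymbol\varepsilon$ is fitted by minimizing
$$\|\boldsymbol y-\boldsymbol{X\beta}-\boldsymbol{Zu}\|^2+\lambda\boldsymbol u^T\boldsymbol{Wu}.$$
Here $\boldsymbol X$ is $n\times p$ and $\boldsymbol Z$ is $n\times q$, both of full column rank, $\boldsymbol X^T\boldsymbol Z=\boldsymbol 0$, and $\boldsymbol W$ is positive definite. Put
$$N=n-p,\qquad \rho=q/N,\qquad \bar\rho=1-\rho .$$
We assume throughout that $1\le q<N$. A *response* always means a vector $\boldsymbol y$ outside the column space of $(\boldsymbol X\ \boldsymbol Z)$.

Let $\gamma_1\ge\dots\ge\gamma_q>0=\gamma_{q+1}=\dots=\gamma_N$ be the eigenvalues of $\boldsymbol{ZW}^{-1}\boldsymbol Z^T$ on the orthogonal complement of the columns of $\boldsymbol X$. Every such list occurs for some design. Let $y_{(i)}$ be the coordinates of $\boldsymbol y$ along corresponding orthonormal eigenvectors.

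By equations (11), (12) and (29) of RO, choosing $\lambda$ by REML or by GCV amounts to minimizing, respectively,
$$C_1(\lambda)=\frac{\sum_{i=1}^N y_{(i)}^2(\lambda+\gamma_i)^{-1}}{\prod_{i=1}^N(\lambda+\gamma_i)^{-1/N}},\qquad
C_2(\lambda)=\frac{\sum_{i=1}^N y_{(i)}^2(\lambda+\gamma_i)^{-2}}{\{N^{-1}\sum_{i=1}^N(\lambda+\gamma_i)^{-1}\}^2}.$$
Indeed, $C_1$ is proportional to $\exp(-2l_R/N)$, where $l_R$ is the profile restricted log likelihood, and $C_2$ is proportional to GCV. Thus $k=1$ will refer to REML and $k=2$ to GCV.

An *optimum* is a local minimum of $C_k$ on $(0,\infty]$. Following RO, we count $\lambda=\infty$ when $C_k$ is eventually decreasing.

Say that a function or sequence has *$j$ peaks* if there are arguments $t_0<\dots<t_{2j}$ such that the value at each odd-numbered argument strictly exceeds the values at its two neighbours. Each $C_k$ decreases near $0$ and has finitely many stationary points. Hence $C_k$ has more than $j$ optima if and only if it has $j$ peaks on $(0,\infty)$.

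## 3 Optima and quadrature: a common framework

We define two probability distributions, each with support $[0,\gamma_1]$.

1. Let $\nu_1$ be the law of $\sum_{i=1}^N D_i\gamma_i$, where $(D_1,\dots,D_N)$ is Dirichlet with all parameters equal to $1/N$.
2. Let $\nu_2$ be the law of $U\gamma_I+(1-U)\gamma_{I'}$, where $U$ is uniform on $[0,1]$, $I$ and $I'$ are uniform on $\{1,\dots,N\}$, and the three are independent.

The denominator of $C_k$ equals $\int(\lambda+s)^{-k}\nu_k(ds)$. For $k=1$ this is the Markov–Krein identity for Dirichlet means (Cifarelli and Regazzini, 1990). For $k=2$ it follows by integrating over $U$. Writing $\delta_s$ for a point mass, we have
$$C_k(\lambda)=\frac{\int(\lambda+s)^{-k}a(ds)}{\int(\lambda+s)^{-k}\nu_k(ds)},\qquad a=\sum_{i=1}^N y_{(i)}^2\delta_{\gamma_i}.\tag{1}$$
As the response varies, $a$ ranges over all nonnegative measures on $\{0,\gamma_q,\dots,\gamma_1\}$ with positive mass at $0$.

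Let $\pi_{kj}$ be the orthogonal polynomial of degree $j\ge1$ for the measure $s\,\nu_k(ds)$. Its zeros are simple and lie in $(0,\gamma_1)$. The smallest is
$$\xi_{kj}=\min_{f\ne0,\ \deg f<j}\frac{\int s^2f(s)^2\,\nu_k(ds)}{\int s f(s)^2\,\nu_k(ds)}.\tag{2}$$
This number can be computed before any response is seen. With $\tau_0=1$ and $\tau_r=N^{-1}\sum_i\gamma_i^r$, the moments $m_{kr}$ of $\nu_k$ are given by
$$\sum_{r\ge0}m_{1r}t^r=\exp\Big(\sum_{r\ge1}\frac{\tau_rt^r}{r}\Big),\qquad m_{2r}=\frac1{r+1}\sum_{i=0}^r\tau_i\tau_{r-i}.\tag{3}$$

**Theorem 1.** *Let $k\in\{1,2\}$ and $j\ge1$.*

*(i) If $\gamma_q\ge\xi_{kj}$, then $C_k$ has at most $j$ optima for every response.*

*(ii) Suppose that every zero of $\pi_{kj}$ is an eigenvalue, and that each of the $j+1$ open intervals into which these zeros divide $(0,\infty)$ contains an eigenvalue. Then $C_k$ has more than $j$ optima for some response.*

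## 4 When is the optimum unique for every response?

For $j=1$, the condition in Theorem 1(i) is also necessary.

**Theorem 2.** *The criterion $C_k$ has a unique optimum for every response if and only if*
$$k\,\frac{\sum_i\gamma_i^2}{\sum_i\gamma_i}+\frac{\sum_i\gamma_i}{N}\le(k+1)\gamma_q.\tag{4}$$

Equal eigenvalues satisfy (4), which recovers the uniqueness statement of RO. More generally, (4) holds if
$$\frac{\gamma_1}{\gamma_q}\le\frac{2}{1+\rho}\quad\text{(REML)},\qquad \frac{\gamma_1}{\gamma_q}\le\frac{3}{2+\rho}\quad\text{(GCV)}.$$
Taking $\gamma_1=\dots=\gamma_{q-1}$ and letting $q\to\infty$ with $\rho$ fixed shows that neither constant can be increased.

Since $\sum\gamma_i^2/\sum\gamma_i\ge\gamma_q$, condition (4) for $k=2$ implies it for $k=1$. Thus any design that guarantees uniqueness for GCV also guarantees it for REML.

The converse is false. With $N=10$, $q=2$ and $(\gamma_1,\gamma_2)=(2,1)$, condition (4) holds for REML. Take $y_{(1)}=0$, $y_{(2)}^2=2$ and $\sum_{i>2}y_{(i)}^2=5$. The values of $C_2$ at $\lambda=0,3,8,\infty$ are approximately $7.813$, $7.006$, $7.010$ and $7$, so GCV has more than one optimum.

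## 5 Sharp thresholds for bases of moderate size

Let $M_k(N,q,\kappa)$ be the largest number of optima of $C_k$ over all responses and all designs with $\gamma_1/\gamma_q\le\kappa$. Let $x_j(\alpha,\beta)$ be the smallest zero of the Jacobi polynomial of degree $j$ for the weight $s^\alpha(1-s)^\beta$ on $[0,1]$. Define
$$j_1^*=\min\{j\ge1:\kappa\,x_j(\rho,-\rho)\le1\},\qquad j_2^*=\min\{j\ge1:\kappa\,x_j(1,0)\le1\}.$$

**Theorem 3.** *Let $\kappa>1$.*

*(i) If $\rho\le1/9$, then $M_1(N,q,\kappa)\le j_1^*$.*

*(ii) If $\rho\le1/9$, then $M_2(N,q,\kappa)\le j_2^*+1$. If $\kappa\,x_{j_2^*}(1,0)<1$, then $M_2(N,q,\kappa)\le j_2^*$ whenever $\rho$ is below a positive constant depending on $\kappa$.*

*(iii) For each fixed rational $\rho\in(0,1)$ and $k=1,2$, we have $M_k(N,q,\kappa)\ge j_k^*$ for all sufficiently large $N$ such that $q=\rho N$ is an integer.*

So for $\rho\le1/9$, the number $1/x_j(\rho,-\rho)$ is exactly the largest eigenvalue ratio that limits REML to $j$ optima at every sample size. Table 1 gives the first few thresholds.

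*Table 1. Largest eigenvalue ratio guaranteeing at most $j$ optima.*

| | $j=1$ | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|---|
| REML, $\rho=1/9$ | 1.80 | 4.17 | 7.79 | 12.61 |
| REML, $\rho\to0$ | 2.00 | 4.73 | 8.87 | 14.40 |
| GCV, $\rho\to0$ | 1.50 | 2.82 | 4.71 | 7.16 |

Let $b_\alpha$ be the first positive zero of the Bessel function of order $\alpha$. Then $x_j(\alpha,\beta)\sim b_\alpha^2/(4j^2)$ (Szegő, 1975, Section 8.1). Consequently, for fixed rational $\rho\le1/9$ and $\kappa\to\infty$,
$$\max_N M_1\sim\tfrac12b_\rho\sqrt\kappa,\qquad \max_N M_2\sim\tfrac12b_1\sqrt\kappa .$$
The REML constant lies between $1.20$ and $1.29$, whereas the GCV constant is about $1.92$. This is a precise worst-case counterpart of RO's observation that GCV seems more prone to multiple optima.

## 6 Bases of arbitrary size

To cover all $q<N$, put
$$L=\log\frac{eN}{N-q},\qquad \Lambda=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

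**Theorem 4.** *There are absolute constants $c,C>0$ such that, for $k=1,2$, all $1\le q<N$ and all $\kappa>1$,*
$$c\min(q,\,1+L/\Lambda)\le M_k(N,q,\kappa)\le C\min(q,\,1+L/\Lambda).$$
*If $L\to\infty$, $L/\Lambda\to\infty$ and $L/\Lambda=o(q)$, then $M_k(N,q,\kappa)\sim L/(2\Lambda)$.*

For $\kappa\ge2$, $1/\Lambda$ is of order $\sqrt\kappa$. With $\kappa>1$ and $N-q$ fixed, both criteria can have about $(\log N)/(2\Lambda)$ optima. Thus no fixed tolerance on the eigenvalue ratio, however small, bounds the number of optima by itself. In particular, some restriction on $\rho$ is needed in Theorem 3(i) and (ii).

## 7 Discussion

Our results support the suggestion of RO that the design eigenvalues should be kept close together, provided that a fixed fraction of the degrees of freedom is left for the residual. They also show its limits. The ratio $\gamma_1/\gamma_q$ must be at most $2$ for REML, or $3/2$ for GCV, if it alone is to guarantee uniqueness for large bases. For a particular design, (2) and (3) give a bound that requires only the traces of the first $2j$ powers of $\boldsymbol{ZW}^{-1}\boldsymbol Z^T$.

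The counts are worst-case counts. Peaks persist under small changes in $\boldsymbol y$, so our examples have positive probability under Gaussian errors. The optima constructed may be very shallow, however, and we make no claim that they are likely. The constant $1/9$ comes from the estimates in Appendix C and has not been optimized. The exact thresholds for $j\ge2$ remain open for larger $\rho$, and for GCV at fixed $\rho$.

## Appendix A: Proofs of Theorems 1 and 2

We use three classical results. Write $K(\lambda,s)=(\lambda+s)^{-k}$, and let $\Delta$ denote the Vandermonde product.

**(A1)** By the determinant identities of Cauchy and Borchardt (see Minc, 1978),
$$\det[K(\lambda_l,s_m)]=\Delta(\lambda)\Delta(s)\Phi(\lambda;s).$$
For $k=1$, $\Phi=\prod_{l,m}(\lambda_l+s_m)^{-1}$. For $k=2$, $\Phi$ is this product times the permanent of $[(\lambda_l+s_m)^{-1}]$. In both cases $\Phi$ is positive, continuous and strictly decreasing in each $s_m\ge0$. In particular, $K$ is strictly totally positive.

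**(A2)** Take a Chebyshev system of $2j+1$ continuous functions on a compact interval, and a finite positive measure with infinite support. There is a positive measure with the same integrals of these functions whose support consists of the left endpoint and exactly $j$ interior points (Karlin and Studden, 1966, Chapter II). For polynomials and the measure $\nu_k$, this is the Gauss–Radau rule, whose interior nodes are the zeros of $\pi_{kj}$.

**(A3)** An invertible totally nonnegative matrix is a product of positive diagonal matrices and matrices $I+tE_{i,i\pm1}$ with $t\ge0$, where the $E_{il}$ are the matrix units (Whitney, 1952; Loewner, 1955).

The following lemma is a version of the variation-diminishing principle (cf. Karlin, 1968).

**Lemma 1.** *Let $A$ be invertible and totally nonnegative, and let $\beta$ be a vector with positive entries. If the sequence $(A\alpha)_i/(A\beta)_i$ has $j$ peaks, then so does $\alpha_i/\beta_i$.*

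*Proof.* By (A3) it suffices to treat $A=I+tE_{ii'}$ with $i'=i\pm1$. This replaces the $i$th ratio by a value between the old ratios at $i$ and $i'$, and changes no other ratio.

Suppose that $i$ is a high point of the alternating pattern in the new sequence. If the old ratio at $i$ is at least the new one, the same pattern occurs in the old sequence. Otherwise the ratio at $i'$ is at least the new ratio at $i$. Then $i'$ is not in the pattern, since it would be adjacent to $i$ and hence strictly lower. So we may replace $i$ by $i'$. Low points are treated in the same way. □

### Proof of Theorem 1(i)

Suppose that $C_k$ has $j$ peaks, exhibited by $\lambda_0<\dots<\lambda_{2j}$. Apply (A2) to the functions $K(\lambda_l,\cdot)$ on $[0,\gamma_1]$. This gives a measure $\nu^*$, with support $0<z_1^*<\dots<z_j^*$, that can replace $\nu_k$ in (1) at each $\lambda_l$. We show that $\gamma_q<z_1^*<\xi_{kj}$.

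Add to $a$ positive masses at $2j+1$ points above $\gamma_1$, small enough to preserve the peaks. Let $s_1<\dots<s_m$ be the support of $a+\nu^*$, and put $\alpha_i=a\{s_i\}$ and $\beta_i=\alpha_i+\nu^*\{s_i\}$. Extend the $\lambda_l$ to $m$ increasing values and take $A=[K(\lambda_l,s_i)]$.

At the original $\lambda_l$, the ratio $(A\alpha)_l/(A\beta)_l$ equals $C_k/(1+C_k)$. By Lemma 1, $\alpha_i/\beta_i$ has $j$ peaks. Its $j+1$ low points have ratio less than $1$, so they are exactly the $j+1$ atoms of $\nu^*$. The first high point is therefore an atom of $a$ in $(0,z_1^*)$. Hence $\gamma_q<z_1^*$.

Now let $z_1<\dots<z_j$ be the zeros of $\pi_{kj}$, so that $z_1=\xi_{kj}$, and put
$$P(s)=s(s-z_1)\prod_{i\ge2}(s-z_i)^2,\qquad \phi(s)=\Phi(\lambda_0,\dots,\lambda_{2j};\,0,z_1,z_2,z_2,\dots,z_j,z_j,s).$$
By (A1), $P\phi$ lies in the span of the $K(\lambda_l,\cdot)$. To see this, expand the determinant with distinct nodes along the column containing $s$, and then let the nodes coalesce.

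Orthogonality gives $\int P\,d\nu_k=0$. Since $\phi$ is strictly decreasing,
$$\int P\phi\,d\nu^*=\int P\phi\,d\nu_k=\int P(s)\{\phi(s)-\phi(z_1)\}\,\nu_k(ds)<0 .$$
On $[0,\infty)$, $P$ is negative only on $(0,z_1)$. Thus $z_1^*<z_1$. □

**Lemma 2.** *Let $E\subset\{0,\gamma_q,\dots,\gamma_1\}$ contain $0$ and have at least $2j+1$ points. Suppose that a measure $a_0$ on $E$, positive at every point, has the same moments of orders $0,\dots,2j$ as $\nu_k$. Then $C_k$ has $j$ peaks for some response.*

*Proof.* Expression (1) is linear in $a$, and analytic in $\theta=1/\lambda$ near $0$. Its Taylor coefficients of orders $0,\dots,2j$ are an invertible triangular function of the moments of $a$ of those orders. So $a_0$ yields $1+O(\theta^{2j+1})$, and for each $r\le2j$ some signed measure $\sigma_r$ on $E$ yields $\theta^r+O(\theta^{2j+1})$.

Choose $c_0,\dots,c_{2j}$ with $\sum_rc_ri^r=(-1)^i$ for $i=1,\dots,2j+1$. Fix $\eta>0$ so small that
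$$a=a_0+\eta\sum_rc_r\epsilon^{2j-r}\sigma_r$$
is positive on $E$ for all $\epsilon\in(0,1]$. At $\theta=i\epsilon$ the criterion equals $1+(-1)^i\eta\epsilon^{2j}+O(\epsilon^{2j+1})$. This gives $j$ peaks for small $\epsilon$. □

### Proof of Theorem 1(ii)

Let $E$ consist of the $2j+2$ points $0<u_0<z_1<u_1<\dots<z_j<u_j$, where the $z_i$ are the zeros and the $u_i$ are eigenvalues. The divided difference on $E$ is a signed measure that annihilates polynomials of degree at most $2j$ and is positive at every $u_i$. Add a small positive multiple of it to the Gauss–Radau rule, and apply Lemma 2. □

### Proof of Theorem 2

By (3), $m_{k1}=\tau_1$ and $m_{k2}=(k\tau_2+\tau_1^2)/(k+1)$. Thus (4) says that $\xi_{k1}\le\gamma_q$, and sufficiency follows from Theorem 1(i). Suppose instead that $\gamma_q<\xi_{k1}$, so that in particular $\gamma_q<\gamma_1$.

If $\tau_1\le\gamma_q$, each of the polynomials
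$$s(\gamma_1-s),\qquad s(s-\gamma_q),\qquad (s-\gamma_q)(s-\gamma_1)=s(s-\gamma_q)+\gamma_1(\gamma_q-s)$$
has positive integral under $\nu_k$. The interpolatory quadrature rule on $\{0,\gamma_q,\gamma_1\}$ therefore has positive weights, and Lemma 2 gives a peak.

If $\tau_1>\gamma_q$, take $a=\delta_{\gamma_q}$ in (1). The ratio tends to $0$ as $\lambda\to0$, and equals $1+k(\tau_1-\gamma_q)/\lambda+O(\lambda^{-2})$ as $\lambda\to\infty$. So it has a peak, which survives the addition of a small mass at $0$. □

## Appendix B: Two tools for counting optima

Rescaling the eigenvalues does not change the number of optima. From now on the positive eigenvalues lie in an interval $[x,1]$ with $0<x<1$.

**Lemma 3.** *Let $f\neq0$ be a polynomial of degree less than $j$. Put $g(s)=s(s-x)f(s)^2$ and $H(u)=-\int_0^ug(s)\,ds$. Then $C_k$ has at most $j$ optima for every response, provided that for all $u\in[x,1]$*
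$$\int_0^u g(s)s^{\rho-1}(u-s)^{-\rho}ds\le0\quad\text{if }k=1,\tag{5}$$
$$\rho\,u\,g(u)\le\bar\rho\,H(u)\quad\text{if }k=2.\tag{6}$$

*Proof.* By (2) and Theorem 1(i), it suffices to show that $\int g\,d\nu_k\le0$.

For $k=1$, write $\sum D_i\gamma_i=BV$ with $B=\sum_{i\le q}D_i$. Then $B$ is Beta$(\rho,\bar\rho)$ and independent of $V\in[x,1]$. Condition (5) says that $Eg(uB)\le0$ for each $u\in[x,1]$.

For $k=2$, let $\gamma,\gamma'$ be independent uniform draws from $\gamma_1,\dots,\gamma_q$. Then
$$\int g\,d\nu_2=-2\rho\bar\rho\,E\{H(\gamma)/\gamma\}+\rho^2Eg\{U\gamma+(1-U)\gamma'\}.$$
On $[x,1]$ we have $g\ge0$, so by (6) the function $H(u)/u$ is nonnegative and decreasing. Between $\gamma$ and $\gamma'$ we therefore have $\rho g\le\bar\rho\{H(\gamma)/\gamma+H(\gamma')/\gamma'\}$. Taking expectations proves the claim. □

**Lemma 4.** *Fix all but $2j-1$ of the positive eigenvalues, with $x$ and $1$ among the fixed values. Suppose that $\xi_{kj}>x$ for every choice of the remaining ones in $[x,1]$. Then, for some such choice and some response, $C_k$ has more than $j$ optima.*

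*Proof.* Given $x\le z_1\le\dots\le z_j\le1$, take the free eigenvalues to be the $z_i$ and the $j-1$ consecutive midpoints. Map $(z_1,\dots,z_j)$ to the ordered zeros of the resulting $\pi_{kj}$. These are distinct, lie in $(x,1)$, and depend continuously on the $z_i$ by (3). Brouwer's theorem gives a fixed point, to which Theorem 1(ii) applies. □

## Appendix C: Proof of Theorem 3

Let $j\ge2$ and $J=j(j+1)$. For $-1<\alpha\le1$, put
$$Q_\alpha(s)={}_2F_1(-j,j+1;1+\alpha;s)=1-e_1s+e_2s^2-\cdots,$$
where $e_1=J/(1+\alpha)$ and $e_2=J(J-2)/\{2(1+\alpha)(2+\alpha)\}$. For $|\alpha|<1$ this is the Jacobi polynomial for the weight $s^\alpha(1-s)^{-\alpha}$. For $\alpha=1$ it is proportional to $(1-s)P_j'(s)$, where $P_j$ is the Legendre polynomial on $[0,1]$.

The zeros of $Q_\alpha$ are positive, and their reciprocals have sum $e_1$ and sum of squares $e_1^2-2e_2$. The smallest zero $x$ therefore lies between $1/e_1$ and $e_1/(e_1^2-2e_2)$, that is,
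$$\frac{1+\alpha}{J}\le x\le\frac{(1+\alpha)(2+\alpha)}{J+2+2\alpha}.\tag{7}$$

### Proof of (i)

The case $j_1^*=1$ follows from Theorem 2, since $x_1(\rho,-\rho)=(1+\rho)/2$. Otherwise take $j=j_1^*$ and $Q=Q_\rho$, with smallest zero $x\le1/\kappa$ and largest zero $x'$. We verify (5) for $f=Q/(s-x)$.

*Step 1: change of variables.* Put $s=\sin^2(\theta/2)$, $z=\cot(\theta/2)$ and $w=(\sin\theta)^{1/2}z^{-\rho}Q(s)$. With primes denoting derivatives in $\theta$, the Jacobi equation takes the form (Szegő, 1975, Section 4.24)
$$w''+\varphi w=0,\qquad \varphi=J+\frac14+\frac{1/4-\rho^2}{\sin^2\theta}.$$
Define
$$Y(z)=\frac{s\,w^2}{s-x}=z^{1-2\rho}\,\frac{2s^2Q^2}{s-x},\qquad I(\zeta)=\int_0^\zeta Y\,dz,\qquad \chi(t)=(1-t^{-2})^{-\rho}-1 .$$
Let $\zeta$ be the value of $z$ at $s=u$. The integral in (5) equals $u^{-\rho}\int_\zeta^\infty(1-\zeta^2/z^2)^{-\rho}Y\,dz$. At $u=1$ it vanishes by orthogonality, so $\int_0^\infty Y\,dz=0$. For $u<1$, condition (5) is therefore equivalent to
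$$\int_\zeta^\infty\chi(z/\zeta)Y(z)\,dz\le I(\zeta).\tag{8}$$
We shall use
$$\int_1^\infty\chi(t)\,dt=1-\frac{\sqrt\pi\,\Gamma(1-\rho)}{\Gamma(1/2-\rho)}<\frac16,\qquad \int_1^\infty\chi(t)t^{1-2\rho}dt=\frac1{2-2\rho}.\tag{9}$$
The inequality holds because $\chi$ increases with $\rho$, and the first integral is $0.1633\ldots$ at $\rho=1/9$.

*Step 2: a lower bound on $I$.* Let $x\le u\le x'$, and let $B$ be the value of $(w'^2+\varphi w^2)/J$ at $s=u$. Consider
$$A=z\Big\{w'^2+\frac{ww'}{\sin\theta}+\Big(\varphi+\frac1{4s}\Big)w^2\Big\}.$$
Using $z'=-1/(2s)$, $\sin\theta=2sz$ and the differential equation, we find
$$\frac{dA}{dz}=\Big(2J+\frac{1-\rho^2}{s}\Big)w^2 .$$
By (7), for $s>x$ this is at most $2J(1+x/s)w^2\le2JY$.

Near $z=0$, $w$ is $z^{1/2-\rho}$ times an analytic function of $z^2$. The leading terms of $A$ then cancel, leaving $A=O(z^{2-2\rho})$. Hence $I(\zeta)\ge A(\zeta)/(2J)$.

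Applying (7) with $\alpha=\pm\rho$ gives $\min(u,1-u)\ge8/(9J)$. Since $J\ge6$, at $s=u$ we have
$$\varphi\sin^2\theta\ge\tfrac{32}{9}\cdot\tfrac{23}{27}+0.23>1.8^2 .$$
So $|ww'|/\sin\theta\le(w'^2+\varphi w^2)/3.6$ there, and
$$I(\zeta)/\zeta\ge 13B/36.\tag{10}$$

*Step 3: an upper bound on $Y$.* We use Sonin's method. The function $w^2+w'^2/\varphi$ has derivative $-\varphi'w'^2/\varphi^2$, and so increases on $(0,\pi/2]$. The function $w'^2+\varphi w^2$ has derivative $\varphi'w^2$, and so increases on $[\pi/2,\pi)$. As $\varphi\ge J$, it follows that $w^2+w'^2/\varphi\le B$ for $s\le u$.

We claim that
$$Y\le13B/6\qquad\text{for } s\le u.\tag{11}$$
This is immediate if $s\le x$ or $s\ge13x/7$, so let $s=rx$ with $1<r<13/7$.

Write $\varphi_x$ for the value of $\varphi$ at $s=x$. If $j\ge3$, (7) gives $x\le0.165$ and $x\varphi_x\le2.421$. If $j=2$, then $Q(1/4)<0$, which gives $x<1/4$ and $x\varphi_x\le1.65$. In both cases $s<1/2$ and $x\varphi_x/(1-s)\le3.5$.

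The integral $t$ of $\sqrt\varphi\,d\theta$ between the angles corresponding to $x$ and $s$ satisfies
$$t\le2(\sqrt s-\sqrt x)\sqrt{\varphi_x/(1-s)} .$$
Since $w$ vanishes at $x$ and $|w'|\le\sqrt{\varphi(B-w^2)}$, we have $w^2\le B\sin^2\{\min(t,\pi/2)\}\le0.73Bt$. Consequently
$$Y\le0.73\,B\,\frac{2r}{1+\sqrt r}\sqrt{3.5}<2.15B,$$
which proves (11).

By (10) and (11), $Y(z)\le6I(\zeta)/\zeta$ for all $z\ge\zeta$. Together with (9), this proves (8) for $x\le u\le x'$.

*Step 4: the range $x'<u<1$.* Let $\zeta_0>\zeta$ correspond to $s=x'$. The function $Y(z)/z^{1-2\rho}=2s^2(s-x)f^2$ increases with $s$ on $[x',1]$, and so decreases with $z$ on $(0,\zeta_0]$.

Its mean over $(0,\zeta)$ with weight $z^{1-2\rho}$ is $\mu(\zeta)=(2-2\rho)I(\zeta)/\zeta^{2-2\rho}$. Thus $\mu(\zeta)\ge\mu(\zeta_0)$, and $\mu(\zeta)z^{1-2\rho}\ge Y(z)$ on $[\zeta,\zeta_0]$. By (9), and by Step 3 applied at $\zeta_0$,
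$$I(\zeta)-\int_\zeta^\infty\chi(z/\zeta)Y\,dz=\int_\zeta^\infty\chi(z/\zeta)\{\mu(\zeta)z^{1-2\rho}-Y\}\,dz\ge\int_{\zeta_0}^\infty\chi(z/\zeta)\ell(z)\,dz,$$
where $\ell(z)=\mu(\zeta_0)z^{1-2\rho}-6I(\zeta_0)/\zeta_0$.

By (9) again, $\int_{\zeta_0}^\infty\chi(z/\zeta_0)\ell(z)\,dz\ge0$. The function $\ell$ changes sign once, from negative to positive, at some $z_*>\zeta_0$. Because $\chi(t)$ is a power series in $t^{-2}$ with positive coefficients, $\log\chi(e^v)$ is convex in $v$. So $R(z)=\chi(z/\zeta)/\chi(z/\zeta_0)$ is increasing, and
$$\int_{\zeta_0}^\infty\chi(z/\zeta)\ell\,dz\ge R(z_*)\int_{\zeta_0}^\infty\chi(z/\zeta_0)\ell\,dz\ge0 .$$
This proves (8) in the remaining range. □

### Proof of (ii)

Take $j=j_2^*+1$, and let $x=x_{j-1}(1,1)$ be the smallest zero of $P_j'$. Markov's monotonicity theorem for zeros (Szegő, 1975, Section 6.21) gives $x<x_{j-1}(1,0)\le1/\kappa$.

Put $F=s(1-s)P_j'$, so that $s(1-s)F''=-JF$; primes now denote derivatives in $s$. In Lemma 3 take $f=F/\{s(s-x)\}$, which has degree $j-1$. Since $\bar\rho/\rho\ge8$, it suffices to show that
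$$F(u)^2/(u-x)\le8H(u),\qquad x<u\le1.\tag{12}$$

Orthogonality gives $\int_0^1g/(1-s)\,ds=0$. Hence
$$H(1)=\int_0^1g(s)\,\frac{s-x}{1-s}\,ds=\int_0^1\frac{F^2}{s(1-s)}\,ds .$$
For $j=2$, rescale so that $F=s(1-s)(s-1/2)$. The left side of (12) is then at most $1/32$, while $H(u)\ge H(1)=1/120$. So (12) holds.

Let $j\ge3$. By (7), $x\le3/8$ and $Jx/(1-x)\le7.2$. The function $S=F^2+s(1-s)F'^2/J$ has derivative $(1-2s)F'^2/J$, so it increases up to $1/2$ and then decreases. Since $g\ge F^2/s^2$ on $(x,1]$,
$$H(u)=H(1)+\int_u^1g\,ds\ge\int_u^1\frac{F^2}{s^2(1-s)}\,ds=\frac{S(u)}u+\frac{F(u)F'(u)}J.\tag{13}$$
The last identity is checked by differentiation. We also have
$$2|FF'|\le S\sqrt{J/\{s(1-s)\}}.\tag{14}$$
For $u\le1/2$, it follows that the right side of (13) is at least $3S(u)/(4u)$. There are now three cases.

- If $3x/2\le u\le1/2$, then $uF(u)^2/(u-x)\le3S(u)$, and (12) follows.
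- If $u\le\min(3x/2,1/2)$, integrating (14) from $x$ to $u$ gives $uF(u)^2/(u-x)\le1.5\sqrt{7.2}\,S(u)<6S(u)$, and (12) follows.
- If $u\ge1/2$, the left side of (12) is at most $8S(1/2)$. By the symmetry of $F^2$ about $1/2$, the last integral in (13), taken from $1/2$, is at most $H(1)$. Hence $S(1/2)\le H(1)\le H(u)$, and (12) follows.

For the second assertion, take $j=j_2^*$ and $x=1/\kappa>x_j(1,0)$. The variational characterization of $x_j(1,0)$ supplies an $f$ of degree less than $j$ with $H(1)>0$. Since $H\ge H(1)$ on $[x,1]$, condition (6) holds for all small $\rho$. □

### Proof of (iii)

If $\gamma_1=\dots=\gamma_q=1$, then
$$s\,\nu_1(ds)\propto s^\rho(1-s)^{-\rho}ds,\qquad s\,\nu_2(ds)=2\rho\bar\rho\,s\,ds+\rho^2\delta_1 .$$
So $\xi_{1j}=x_j(\rho,-\rho)$, and (2) gives $\xi_{2j}\ge x_j(1,0)$.

There is nothing to prove if $j_k^*=1$. Otherwise put $j=j_k^*-1$ and $x=1/\kappa$, so that $\xi_{kj}>x$ for this design. Change one positive eigenvalue to $x$, and $2j-1$ others to arbitrary values in $[x,1]$. By (3), each moment of $\nu_k$ changes by $O(1/N)$, uniformly in these values. For large $N$ we therefore still have $\xi_{kj}>x$, and Lemma 4 applies. □

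## Appendix D: Proof of Theorem 4

Put $x=1/\kappa$, so that $\cosh\Lambda=(1+x)/(1-x)$ and $\sinh\Lambda=2\sqrt x/(1-x)$. If $\kappa\ge4$, then $\sqrt\kappa\le3/\Lambda$. Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

### The upper bounds

The polynomials in Section 8 of RO give $M_k\le Cq$. For the other bound, let $m=\lfloor\sqrt\kappa\rfloor$ and $\eta=1/(2L)$. With $T_l$ the Chebyshev polynomial, take
$$f(s)=\Big\{\frac{\sin(m\arcsin\sqrt s)}{m\sqrt s}\Big\}^2\,T_l\Big(\frac{1+x-2s}{1-x}\Big)$$
in Lemma 3.

The first factor is a polynomial of degree $m-1\le3/\Lambda$. It is at least $4/\pi^2$ on $[0,x]$ and at most $4x/s$ on $[x,1]$. The second factor is bounded in modulus by $1$ on $[x,1]$. By concavity of $\operatorname{arccosh}$, it is at least $\frac12e^{l(1-\eta)\Lambda}$ on $[0,\eta x]$. Writing $\Omega=e^{2l(1-\eta)\Lambda}$, we obtain
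$$g\le-c\,\Omega xs\ \text{ on }[0,\eta x],\qquad g\le0\ \text{ on }[0,x],\qquad g\le16x^4/s^2\ \text{ on }[x,1].$$

For $u\in[x,1]$, these bounds give $H(u)\ge(c\eta^2\Omega-16)x^3$ and $ug(u)\le16x^3$. Splitting the integral at $u/2$ shows that
$$\int_x^us^{\rho-3}(u-s)^{-\rho}ds\le6x^{\rho-2}u^{-\rho}/\bar\rho .$$
The integral in (5) is therefore at most $x^{2+\rho}u^{-\rho}(96/\bar\rho-c\eta^2\Omega)$.

Both (5) and (6) thus hold once $\bar\rho\eta^2\Omega\ge C$. Since $\bar\rho=e^{1-L}$, the least such $l$ gives
$$M_k\le l+m\le2+\frac{L+2\log L+C}{2\Lambda}.\tag{15}$$

### The lower bounds

We may assume that $q\ge6$. Put $r=\lfloor q/3\rfloor\ge q/4$, and suppose first that $\kappa\le r^2$.

Take $r$ eigenvalues equal to $x$, and $r$ more equal to $\min\{1,4xr^2/i^2\}$ for $i=1,\dots,r$. The first of the latter is $1$. Let the other positive eigenvalues be arbitrary in $[x,1]$.

For $s\in(x,1)$, at least $N/4$ of the $N$ eigenvalues lie below $s$. Also $t=r\sqrt{x/s}$ lies in $[1,r]$. There are at least $t/3$ integers $i$ in $[t/2,t]$, and each gives an eigenvalue in $(s,16s]$. So this interval contains at least $(q/12)\sqrt{x/s}$ eigenvalues.

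We claim that, for some $d_k>0$ depending on the design,
$$s(x-s)\,\nu_k(ds)\le2\bar\rho\,x\,d_k\,ds\ \text{ on }(0,x),\qquad s\,\nu_k(ds)\ge c\,d_k\sqrt{x/s}\,ds\ \text{ on }(x,1).\tag{16}$$

Away from the eigenvalues, $\nu_2$ has density $2N^{-2}\sum_{\gamma_i<s<\gamma_l}(\gamma_l-\gamma_i)^{-1}$. This is at most $2\rho\bar\rho/x$ on $(0,x)$. By the counts above, it is at least $c\rho\sqrt{x/s}/s$ on $(x,1)$. Hence (16) holds with $d_2=\rho$.

For $\nu_1$, let $G(s)$ be the fraction of the $N$ eigenvalues exceeding $s$. Stieltjes inversion gives
$$s\,\nu_1(ds)=\frac{\sin\{\pi G(s)\}}{\pi}\prod_{i\le q}\Big(\frac{s}{|s-\gamma_i|}\Big)^{1/N}ds .$$
On $(x,1)$ we have $s/|s-\gamma_i|\ge x/\gamma_i$ and $\sin(\pi G)\ge c\rho\sqrt{x/s}$. On $(0,x)$ we have $s/(\gamma_i-s)\le(x/\gamma_i)\,x/(x-s)$ and $\sin(\pi G)\le4\rho\bar\rho$. Hence (16) holds with $d_1=\rho\prod_{i\le q}(x/\gamma_i)^{1/N}$.

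Now put $\eta=1/L$ and $\tilde x=(1+\eta)x/(1+\eta x)$. Then
$$\tilde x\le2x,\qquad \tilde x-x\ge\tfrac12\eta x(1-x),\qquad 1-\tilde x\ge\tfrac12(1-x),\qquad \frac{1+\tilde x}{1-\tilde x}\le\cosh\{(1+\eta)\Lambda\}.$$
Let $f\neq0$ have degree less than $j$, and expand it in Legendre polynomials on $[\tilde x,1]$. The standard Legendre polynomial of degree $i$ is at most $e^{iv}$ at $\cosh v$, for $v\ge0$. The Cauchy–Schwarz inequality therefore gives
$$\max_{[0,x]}f^2\le\frac{j^2e^{2(j-1)(1+\eta)\Lambda}}{1-\tilde x}\int_{\tilde x}^1f^2\,ds .$$

Consider $\int s(s-x)f^2\,d\nu_k$. By (16), its negative part is at most $2\bar\rho x^2d_k\max_{[0,x]}f^2$. Since $(s-x)\sqrt{x/s}$ increases with $s$, its positive part is at least $c\,d_k\eta x(1-x)\int_{\tilde x}^1f^2\,ds$. Also $x/(1-x)^2=\frac14\sinh^2\Lambda\le\Lambda^2e^{2\Lambda}$. For $j\Lambda\le L$, the ratio of the negative part to the positive part is thus at most
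$$C\,L\,(j\Lambda)^2e^{2j\Lambda-L}.$$

For suitable absolute constants $c_0,C_0>0$, this ratio is less than $1$ if
$$j\Lambda\le c_0L\qquad\text{or}\qquad 2j\Lambda\le L-3\log L-C_0.\tag{17}$$
In either case $\xi_{kj}>x$, by (2). If also $j\le q/6$, at least $2j-1$ eigenvalues are free, and Lemma 4 gives $M_k>j$.

The first alternative in (17), together with $M_k\ge1$, proves the general lower bound when $\kappa\le r^2$. If $\kappa>r^2$, apply the same construction with $r^2$ in place of $\kappa$. Then $1/\Lambda\ge r/3$, and so $M_k\ge cq$.

Finally, in the asymptotic regime of the theorem we have $q\to\infty$ and $\sqrt\kappa\le2+3/\Lambda=o(q)$, so $\kappa\le r^2$ eventually. The second alternative in (17) and the bound (15) then give $M_k\sim L/(2\Lambda)$. □

## References

1. Cifarelli, D. M., and Regazzini, E. (1990) Distribution functions of means of a Dirichlet process. *Ann. Statist.*, 18, 429–442.
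2. Coons, J. I., Marigliano, O., and Ruddy, M. (2020) Maximum likelihood degree of the two-dimensional linear Gaussian covariance model. arXiv:1909.04553.
3. Gross, E., Drton, M., and Petrović, S. (2012) Maximum likelihood degree of variance component models. *Electron. J. Statist.*, 6, 993–1016.
4. Grządziel, M. (2016) On the maximum likelihood degree of linear mixed models with two variance components. arXiv:1608.08789.
5. Henn, L., and Hodges, J. S. (2014) Multiple local maxima in restricted likelihoods and posterior distributions for mixed linear models. *Int. Statist. Rev.*, 82, 90–105.
6. Karlin, S. (1968) *Total Positivity*. Stanford: Stanford University Press.
7. Karlin, S., and Studden, W. J. (1966) *Tchebycheff Systems: With Applications in Analysis and Statistics*. New York: Interscience.
8. Loewner, C. (1955) On totally positive matrices. *Math. Z.*, 63, 338–340.
9. Minc, H. (1978) *Permanents*. Reading: Addison-Wesley.
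10. Polyanskiy, Y., and Wu, Y. (2020) Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.
11. Reiss, P. T., and Ogden, R. T. (2009) Smoothing parameter selection for a class of semiparametric linear models. *J. R. Statist. Soc.* B, 71, 505–523.
12. Stephenson, W. T., Frangella, Z., Udell, M., and Broderick, T. (2021) Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression. arXiv:2107.09194.
13. Szegő, G. (1975) *Orthogonal Polynomials*, 4th edn. Providence: American Mathematical Society.
14. Whitney, A. M. (1952) A reduction theorem for totally positive matrices. *J. Analyse Math.*, 2, 88–92.
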